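# The best denoising rate compatible with independent distant patches

Claude

*Autonomous unpublished manuscript*

**Abstract** Houdard, Almansa and Delon gave conditions under which oracle global denoising has mean-squared error $O(N^{-r})$, $r\le 1/2$, on $N$ pixels. They argued that without an oracle the error cannot vanish on images free of long-distance dependence. We determine the best possible rate for stationary, non-constant, quantized random images in Gaussian white noise, when this condition means that any two axis-parallel rectangles at distance larger than $D$ are independent, whatever their sizes. For every noise level we construct such an image, with $D$ depending on the noise level, and an estimator whose error is $O(N^{-1/2})$. The estimator knows the law of the image but uses no oracle. As the pre-filter of a non-local means global filter, it gives the same rate. Conversely, no image of this class can be denoised faster than $N^{-1/2}$, and the same bound holds for the oracle risk of any basis computed from the noisy data.

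**Keywords** Global denoising · Lower bounds · Finite dependence · Asymptotic study

## 1 Introduction

Suppose that an image $\mathbf u$ with $N$ pixels is observed as

$$\widetilde{\mathbf u}=\mathbf u+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N).\tag{1}$$

Two views compete on what happens when the image grows at fixed resolution. Levin et al. [11] found that the optimal error levels off at a positive value as more context becomes available. Talebi and Milanfar [18,19] argued that a global filter, tuned by an oracle, has an error tending to zero.

Houdard, Almansa and Delon [10] made the second view precise. Under a power-law condition on the coefficients of the image in the basis of the filter, they bound the oracle error by $O(N^{-r})$ with $0<r\le1/2$. They also propose a way to reconcile the two views [10, Sections 4.3.3 and 5]. If distant pixels are independent, they should be of no use to each other, so that the error of any oracle-free method should have a positive floor. This raises two questions:

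1. How much independence is needed to force a floor?
2. With less than that amount, how fast can the error decay without an oracle?

A floor does exist if *arbitrary* distant sets of pixels are independent (Proposition 1). Patch-based methods suggest a slightly weaker condition: any two distant *rectangular patches*, of any sizes, are exactly independent. We show that this condition does not force a floor. For each noise level, some image satisfying it can be denoised without an oracle at rate $N^{-1/2}$ (Theorem 2), and no non-constant stationary quantized image satisfying it does better (Theorem 1). The best exponent allowed by the oracle bound of [10] is therefore reached inside a class where an error floor was expected.

Exact recovery of stationary signals has been studied in information theory. It is possible for signals of zero entropy [15], but patch independence forces positive entropy. Gray, Ornstein and Dobrushin [8] constructed "invulnerable" sources, which have positive entropy and can still be recovered without error from a noisy channel. Exact recovery requires each finite part of the signal to be determined by the rest, a property known as bilateral determinism [13]. Burton, Denker and Smorodinsky [3] showed that a finite-state process can have this property and be strongly mixing; see also [1, Section 2.6]. In these one-dimensional examples the dependence fades with distance but never disappears. It cannot disappear, since on $\mathbb Z$ the independence of distant intervals implies that of arbitrary distant sets [9]. To our knowledge, ours is the first example combining exact recovery with exact independence of distant rectangles.

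The construction hides parity checks of all sizes at random positions in the image. It borrows three ideas: Shearer's hard-core process [17] (see also [9,16]), the duality between erasures and secrecy for linear codes [14], and error correction scale by scale [5,6].

Section 2 sets up the models. Section 3 states the results and proves the lower bounds. Section 4 constructs the image and its estimator.

## 2 Long-distance independence revisited

### 2.1 Risks and oracles: a short reminder

In this paper an *image* is a stationary random field $\mathbf U:\mathbb Z^2\to\{0,\dots,L\}$ such that $U_0$ is not almost surely constant. The noise is independent of $\mathbf U$. We write $\mathbf u$ for the restriction of $\mathbf U$ to $\Omega=\{1,\dots,n\}^2$, with $N=n^2$. Distances are taken in the sup norm, and $\delta(x)$ is the distance from $x\in\Omega$ to the complement of $\Omega$.

The smallest error achievable without an oracle is

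$$\mathrm{MMSE}_N=\inf_f\frac1N\,\mathbb E\|f(\widetilde{\mathbf u})-\mathbf u\|^2 .$$

As in any Bayesian lower bound, $f$ may depend on the law of $\mathbf U$ and on $\sigma$.

Given an orthonormal basis $V$, put $b_j=\langle\mathbf u,V_j\rangle$. The oracle risk of diagonal estimation is

$$\mathrm{MSE}^\star(V)=\frac1N\sum_{j=1}^N\frac{\sigma^2b_j^2}{\sigma^2+b_j^2}.\tag{2}$$

In the terminology of [10], the $\lambda$-oracle supplies the weights that lead to (2), and the $W$-oracle supplies a basis built from the clean image. When $V$ depends on the noise, (2) need not be the true risk of a filter. It is nevertheless the quantity used in [10] to assess pre-filtered bases.

### 2.2 Two models

**Hypothesis 1 (Patch independence with range $D$)** *The restrictions of $\mathbf U$ to any two axis-parallel rectangles at distance larger than $D$ are independent.*

**Hypothesis 2 (Finite dependence with range $D$)** *The restrictions of $\mathbf U$ to any two sets at distance larger than $D$ are independent.*

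Two rectangles at distance larger than $D$ are separated by a band of $D$ rows or $D$ columns. Hypothesis 1 therefore says that the two half-planes on either side of any such band are independent. By induction, parallel strips separated by such bands are mutually independent, and so are the cells of a grid of such bands.

### 2.3 The floor under finite dependence

We denote by $H$ the Shannon entropy, in natural units.

**Lemma 1** *Let $A,B\subset\mathbb Z^2$ be disjoint, with $B$ finite and $H(U_B\mid U_A)>0$. There is $c>0$ such that $\mathbb E\|f-U_B\|^2\ge c$ for every estimator $f$ computed from $U_A$ and two independent noisy copies of $U_{A\cup B}$.*

*Proof (Proof of Lemma 1)* The posterior law of $U_B$ is its law given $U_A$, reweighted by a strictly positive Gaussian density. These two laws have the same support, which has more than one point with positive probability. The expected posterior variance is thus positive. □

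This gives an elementary form of the floor discussed in [10,11].

**Proposition 1** *Under Hypothesis 2, $\liminf_N\mathrm{MMSE}_N>0$ for every $\sigma>0$.*

*Proof (Proof of Proposition 1)* For $B=\{-D,\dots,D\}^2$ we have $H(U_B\mid U_{B^c})\ge H(U_0)>0$. Apply Lemma 1 to $\lfloor n/(2D+1)\rfloor^2$ disjoint translates of $B$ in $\Omega$. □

The proof needs a pixel to be independent of everything that surrounds it at a distance. Hypothesis 1 only makes it independent of each distant half-plane separately.

## 3 Asymptotic study

### 3.1 The optimal rate

**Theorem 1 (Lower bound)** *Let $\mathbf U$ be an image satisfying Hypothesis 1 with range $D$, and let $\sigma>0$. There is $c>0$ such that, for all $n\ge2D+1$,*

*(a) $\mathrm{MMSE}_N\ge cN^{-1/2}$;*

*(b) $\mathbb E\,\mathrm{MSE}^\star(V)\ge cN^{-1/2}$ for every orthonormal basis $V$ computed from $\widetilde{\mathbf u}$ and from the clean image $\mathbf u$ deprived of its top row.*

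Part (b) grants the $\lambda$-oracle and all but one row of the $W$-oracle. The obstruction lies at the border of the observed window. The next result shows that there need not be any other.

**Theorem 2 (The lower bound is attained)** *For every $L\ge1$ and $\sigma>0$, there are an integer $D$ and an image $\mathbf U$ with values in $\{0,L\}$, satisfying Hypothesis 1 with range $D$, with the following property. For every $n$, some estimator $\widehat{\mathbf u}=f(\widetilde{\mathbf u})$ with values in $\{0,L\}$ satisfies*

$$\mathbb P(\widehat u_x\ne u_x)\le\big(D/\delta(x)\big)^4\quad(x\in\Omega),\qquad \frac1N\mathbb E\|\widehat{\mathbf u}-\mathbf u\|^2\le\frac{6DL^2}{\sqrt N}.\tag{3}$$

*Moreover, $\mathbf U$ is almost surely a function of the infinite noisy image.*

By Lemma 1, this image satisfies $H(U_B\mid U_{B^c})=0$ for every finite $B$. The rate also carries over to the pre-filtered non-local means (P-NLM) filter of [10], as we prove in Appendix B.

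**Corollary 1 (Global denoising without an oracle)** *In the setting of Theorem 2, let $W$ be the Sinkhorn-symmetrized non-local means filter [2] computed on $\widehat{\mathbf u}$, with a fixed square patch size, any bandwidth and mirror padding. Let $V$ be an orthonormal eigenbasis computed from $W$, and let $\Pi$ be the global filter obtained by replacing the nonzero eigenvalues of $W$ by $1$. Then both $\mathbb E\,\mathrm{MSE}^\star(V)$ and the true risk $\frac1N\mathbb E\|\Pi\widetilde{\mathbf u}-\mathbf u\|^2$ are of exact order $N^{-1/2}$.*

### 3.2 Proof of the lower bound

Theorem 1 follows from two lemmas. The first shows that the last row of a half-plane is never determined by its context. The second converts a small oracle risk into a good estimator.

We use the standard facts [7, Chapter 15] that the entropy per pixel $h=\lim H(\mathbf u)/N$ exists, that $H(\mathbf u)\ge Nh$, and that

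$$h=H\big(U_0\mid U_x:\ x_2<0,\text{ or }x_2=0\text{ and }x_1<0\big).\tag{4}$$

Under Hypothesis 1 the pixels of $(D+1)\mathbb Z^2$ are mutually independent, so

$$h\ge H(U_0)/(D+1)^2>0.\tag{5}$$

**Lemma 2 (Ambiguity of the last row)** *Assume Hypothesis 1. Let $B$ be a segment of $2D+1$ pixels in the row $\{x_2=0\}$, and let $A=\{x_2\le0\}\setminus B$. Then $H(U_B\mid U_A)\ge h$.*

*Proof (Proof of Lemma 2)* Let $g(j)$ be the entropy of $j$ consecutive pixels of this row, given the half-plane $\{x_2<0\}$. We claim that

$$hj\le g(j)\le h(j+D).\tag{6}$$

The first inequality follows from the chain rule and (4). For the second, $\Omega$ contains $\lfloor n/(j+D)\rfloor$ mutually independent vertical strips of width $j$. By the chain rule over rows, each has entropy at least $n\,g(j)$. Hence $H(\mathbf u)\ge\lfloor n/(j+D)\rfloor\,n\,g(j)$, and we let $n\to\infty$.

Now condition $U_B$ on the half-plane $\{x_2<0\}$ and on the $j$ pixels of its row on each side of $B$. By the chain rule, subadditivity and (6), the remaining entropy is at least

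$$g(2j+2D+1)-2g(j)\ge h(2j+2D+1)-2h(j+D)=h.$$

Martingale convergence as $j\to\infty$ gives the result. □

The next lemma is a variant of the oracle inequality of Donoho and Johnstone [4], for a constant threshold and a noise carried by part of the image.

**Lemma 3** *Fix $\mathbf u$, an orthonormal basis $V$ and a set $R\subset\Omega$. Let $\zeta$ be Gaussian white noise of level $\sigma'$ on $R$, extended by zero. Let $f$ be obtained by soft thresholding $\mathbf u+\zeta$ in the basis $V$ at level $\theta>0$. Then*

$$\mathbb E\|f-\mathbf u\|^2\le2\Big(1+\frac{4\theta^2}{\sigma^2}\Big)N\,\mathrm{MSE}^\star(V)+\frac{3\sigma'^4|R|}{8\theta^2}.\tag{7}$$

*Proof (Proof of Lemma 3)* Put $z_j=\langle\zeta,V_j\rangle$, and let $\chi$ be the projection of $\mathbb R$ onto $[-\theta,\theta]$. The error on the $j$-th coefficient is

$$z_j-\chi(b_j+z_j)=\big(\chi(z_j)-\chi(b_j+z_j)\big)+\big(z_j-\chi(z_j)\big).$$

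In absolute value, the first term is at most $\min(|b_j|,2\theta)$ and the second is $(|z_j|-\theta)_+\le z_j^2/(4\theta)$. Next,

$$\min(b_j^2,4\theta^2)\le\Big(1+\frac{4\theta^2}{\sigma^2}\Big)\frac{\sigma^2b_j^2}{\sigma^2+b_j^2}.$$

Finally, $z_j$ has variance $\sigma'^2\nu_j$, where $\nu_j=\sum_{x\in R}V_j(x)^2\le1$ and $\sum_j\nu_j=|R|$. Thus $\sum_j\mathbb Ez_j^4\le3\sigma'^4|R|$. Squaring and summing gives (7). □

*Proof (Proof of Theorem 1)* Let $R$ be the top row of $\Omega$. It contains at least $n/(4D+2)$ disjoint segments of length $2D+1$. By Lemmas 1 and 2 and stationarity, there is $c_0>0$ such that

$$\mathbb E\|f-\mathbf u\|^2\ge c_0n\tag{8}$$

for every $f$ computed from $\mathbf u_{\Omega\setminus R}$ and two independent noisy copies of $\mathbf u$. This proves (a).

For (b), take $\sigma'=\sigma$ and a fresh noise $\zeta$ in Lemma 3, and apply that lemma conditionally on $(\mathbf u,\epsilon)$. The resulting estimator satisfies (8). With $\theta^2=\sigma^4/c_0$, the last term of (7) equals $3c_0n/8$. Hence $N\,\mathbb E\,\mathrm{MSE}^\star(V)$ is at least a constant multiple of $n$. □

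### 3.3 Special cases: strong noise and fixed bases

The range $D$ in Theorem 2 has to grow with $\sigma$, and the rate cannot be obtained in a DCT, wavelet or other fixed basis.

**Proposition 2** *Let $\mathbf U$ be an image satisfying Hypothesis 1 with range $D$.*

*(a) If $\sigma\ge(D+1)L$, then $\inf_N\mathrm{MMSE}_N>0$.*

*(b) For every $\sigma>0$, $\mathbb E\,\mathrm{MSE}^\star(V)$ is bounded away from zero, uniformly in $N$ and in the deterministic basis $V$.*

*Proof (Proof of Proposition 2)* Let $1-p$ be the probability of the most likely gray level. Then $\operatorname{Var}U_0\le L^2p$ and $H(U_0)\ge-\log(1-p)\ge p$. By (5), $\operatorname{Var}U_0\le L^2(D+1)^2h$. Under the assumption of (a), the mutual information therefore satisfies

$$I(\mathbf u;\widetilde{\mathbf u})\le\frac N2\log\Big(1+\frac{\operatorname{Var}U_0}{\sigma^2}\Big)\le\frac{Nh}2,$$

so that $H(\mathbf u\mid\widetilde{\mathbf u})\ge Nh/2$.

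Round an estimator to the nearest gray level, and let $p'$ be the expected fraction of wrong pixels. Its mean-squared error before rounding is at least $p'/4$. Fano's inequality and concavity give $h/2\le H_2(p')+p'\log L$, where $H_2$ is the binary entropy. This bounds $p'$ from below and proves (a).

For (b), apply Lemma 3 with $R=\Omega$ and $\sigma'=(D+1)L$. By (a), the left side of (7) is at least $cN$ on average over $\mathbf u$. It remains to choose $\theta$ a large constant. □

## 4 An image that attains the rate

We first build a field $X$ of binary words satisfying parity checks at all scales, and then draw each word as a small barcode. A check that straddles a row or column will reveal nothing once the words along that line are hidden. This gives independence. The checks that fit inside the observed window will correct the noise.

### 4.1 Tiles and blocks

Write $Q_M(v)=v+\{0,\dots,M-1\}^2$. We need random packings of squares with an exact independence property, which Shearer's process provides [9,16,17]. A proof is recalled in Appendix A.

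**Lemma 4** *For every $M\ge1$ there is a stationary random set $\Gamma\subset\mathbb Z^2$ such that, for finite $F$, the probability $\mathbb P(F\subset\Gamma)$ equals $(16M^2)^{-|F|}$ if the squares $Q_M(v)$, $v\in F$, are pairwise disjoint, and $0$ otherwise. If no square with corner in $A$ meets a square with corner in $A'$, then $\Gamma\cap A$ and $\Gamma\cap A'$ are independent.*

Let $q$ be a large power of $2$. Every condition on its size is absolute except (14) below, which is the only place where $\sigma$ enters. Put $w=q/2$, $m=w-2$, $M_0=q$ and, for $s\ge1$,

$$M_s=M_{s-1}^{10},\quad J_s=M_{s-1},\quad \ell_s=M_{s-1}^4,\quad \tau_s=900M_{s-1}^2,\quad \kappa_s=\frac{M_s}{32q^3}.\tag{9}$$

We use the following vocabulary.

- The *tile* of a site $z\in\mathbb Z^2$ is $Q_q(z)$.
- There are *layers* $k=1,2,\dots$ The first $J_1$ have scale $1$, the next $J_2$ have scale $2$, and so on.
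- A *block* is a pair $\gamma=(k,v)$. If layer $k$ has scale $s$, the block occupies the square $Q_{M_s}(v)$.
- The *sites* of a block are the $z$ whose tile lies in its square. They form a square array, whose rows and columns are called *lanes*.

Let $\Gamma_0$ be given by Lemma 4 with $M=q$. For each layer $k$ of scale $s$, let $\Gamma_k$ be given by Lemma 4 with $M=M_s$. All these sets are independent, and $\boldsymbol\Gamma$ denotes the whole collection.

A block of scale $s$ is *rich* if each of its lanes contains at least $\kappa_s$ points of $\Gamma_0$. A block $(k,v)$ is *active* if it is rich and $v\in\Gamma_k$. Active blocks of the same layer are disjoint.

A lane contains $M_s/q$ sites with disjoint tiles. By Lemma 4, the number of these that belong to $\Gamma_0$ is binomial with mean $2\kappa_s$. Chernoff's bound gives

$$\mathbb P(\gamma\text{ is not rich})\le2M_se^{-\kappa_s/4}.\tag{10}$$

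### 4.2 Parity checks

A *field* is a map $\mathbb Z^2\to\mathbb F_2^m$. For a finitely supported field $a$, put $\langle a,X\rangle=\sum_za_z\cdot X_z$.

To each layer $k$ of scale $s$ we attach deterministic matrices $G_k(y)\in\mathbb F_2^{\ell_s\times m}$, one for each site $y$ of the block $(k,0)$. The *syndrome* of a field $X$ on $\gamma=(k,v)$ is

$$S_\gamma(X)=\sum_{z\text{ site of }\gamma}G_k(z-v)X_z .$$

For nonzero $\eta\in\mathbb F_2^{\ell_s}$, the field $a$ defined by $\langle a,X\rangle=\eta\cdot S_\gamma(X)$ is called a *check* of $\gamma$. In a sum of checks we always group terms so that each block occurs at most once.

A finite family of blocks is *admissible* if, in each layer, its blocks are pairwise disjoint after removal of at most one of them.

**Lemma 5 (Choice of the matrices)** *The matrices can be chosen so that the following holds for every block $\gamma$, of layer $k$ and scale $s$.*

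*(a) Let $a$ be a check of $\gamma$, and let $a'$ be a possibly empty sum of checks over an admissible family of blocks of layers smaller than $k$. On each lane of $\gamma$, the fields $a$ and $a'$ agree at fewer than $\kappa_s$ sites.*

*(b) If $e\ne0$ is supported on at most $2\tau_s$ sites of $\gamma$, then $S_\gamma(e)\neq0$.*

*Proof (Proof of Lemma 5)* By translation invariance it suffices to treat $\gamma=(k,0)$. Suppose that the matrices of the earlier layers have been fixed, and draw those of layer $k$ independently and uniformly.

We first count the possible restrictions of $a'$ to a given lane. Consider an earlier layer, of scale $r\le s$. The corners of its blocks that meet the lane lie in a union of $M_s/M_r+1\le2M_s/M_r$ squares of side $M_r$. Blocks with corners in the same such square overlap, so an admissible family has at most two corners in each. A corner and a vector $\eta$ can be chosen in at most $M_r^22^{\ell_r}\le2^{2\ell_r}$ ways, where $\eta=0$ stands for an absent block. This layer thus contributes at most $2^{8\ell_rM_s/M_r}$ possibilities. Over all earlier layers, the base-$2$ logarithm of the number of restrictions is at most

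$$8M_s\sum_{r\ge1}\frac{J_r\ell_r}{M_r}=8M_s\sum_{r\ge1}M_{r-1}^{-5}\le\frac{16M_s}{q^5}\le\kappa_s .$$

There are at most $2M_s2^{\ell_s}\le2^{\kappa_s}$ choices of a lane and of the vector $\eta$ defining $a$. There are at most $\binom{M_s}{\kappa_s}\le(32eq^3)^{\kappa_s}$ choices of $\kappa_s$ sites in the lane. For fixed $\eta\ne0$, the values $a_y=G_k(y)^T\eta$ are independent and uniform in $\mathbb F_2^m$. Hence (a) fails with probability at most

$$(128\,e\,q^32^{-m})^{\kappa_s}<1/2 .$$

The number of fields supported on at most $2\tau_s$ sites of $\gamma$ is at most

$$(M_s^22^m)^{2\tau_s}\le2^{1800M_{s-1}^3}\le2^{\ell_s/2}.\tag{11}$$

Each nonzero one has a uniform syndrome, so (b) fails with probability at most $2^{-\ell_s/2}<1/2$. Some choice of the matrices satisfies both properties. □

We fix such matrices. The next lemma says that checks cannot cancel each other on $\Gamma_0$, even along a single line.

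**Lemma 6 (No cancellation)** *Let $a$ be a sum of checks over a nonempty finite family of rich blocks.*

*(a) Suppose that all these blocks are active, and let $\mathcal L$ be a row or column of $\mathbb Z^2$ meeting one of them. Then $a_z\ne0$ for some $z\in\Gamma_0$ whose tile meets $\mathcal L$.*

*(b) Suppose that at most one of these blocks is inactive. Then $a_z\neq0$ for some $z\in\Gamma_0$.*

*Proof (Proof of Lemma 6)* The family is admissible in both cases. Call a lane of one of its blocks $\gamma$ *exposed* if all other blocks of the family with a site in this lane belong to lower layers than $\gamma$. By Lemma 5(a), $a$ vanishes at fewer than $\kappa_s$ sites of an exposed lane, where $s$ is the scale of $\gamma$. Since $\gamma$ is rich, $a$ is nonzero at some point of $\Gamma_0$ in that lane. It is therefore enough to find a suitable exposed lane.

(a) Among the blocks of the family that meet $\mathcal L$, choose $\gamma$ in the highest layer. It has a lane all of whose tiles meet $\mathcal L$. Any other block with a site in this lane meets $\mathcal L$ and overlaps $\gamma$, so it lies in a lower layer. The lane is exposed.

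(b) Consider the highest layer of the family. If its blocks are all active, or if there is only one, any of their lanes is exposed. Otherwise it contains the inactive block $\gamma_0$ and an active block $\gamma$ with a different corner. Say that the corner of $\gamma$ is further to the right, the other cases being symmetric. The rightmost lane of $\gamma$ contains no site of $\gamma_0$, and none of another active block of this layer. It is exposed. □

### 4.3 The image and its independence

Given $\boldsymbol\Gamma$, the fields that vanish outside $\Gamma_0$ and have zero syndrome on every active block form a compact group. We draw $X$ from the uniform (Haar) law of this group.

Let $\mathcal C(\boldsymbol\Gamma)$ be the space of finitely supported fields that agree on $\Gamma_0$ with a sum of checks of active blocks. Our group is the annihilator of this space. If $a\notin\mathcal C(\boldsymbol\Gamma)$, some linear form vanishes on $\mathcal C(\boldsymbol\Gamma)$ but not at $a$, and this form is given by an element of the group. Consequently

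$$\mathbb E\big[(-1)^{\langle a,X\rangle}\mid\boldsymbol\Gamma\big]=\mathbf 1\{a\in\mathcal C(\boldsymbol\Gamma)\}.\tag{12}$$

This formula shows that the conditional law of $X$ is measurable in $\boldsymbol\Gamma$ and that $X$ is stationary.

The *stamp* of a nonzero word $\xi\in\mathbb F_2^m$ is a $w\times w$ pattern. Its one-pixel border is white (level $L$). Its interior consists of $m$ horizontal bars of $m$ pixels, the $i$-th being white if $\xi_i=1$ and black (level $0$) otherwise. The image $\mathbf U$ carries the stamp of $X_z$ on $Q_w(z)$ whenever $X_z\neq0$, and is black elsewhere. Stamps do not overlap, because the tiles of $\Gamma_0$ are disjoint.

**Lemma 7** *The field $X$ is patch independent with range $q$. The field $\mathbf U$ is an image satisfying Hypothesis 1 with range $D=2q$.*

*Proof (Proof of Lemma 7)* Let $\mathcal L$ be the column $\{x_1=0\}$; rows are treated in the same way. Call a site or a block *left* or *right* if its tile or square lies strictly on that side of $\mathcal L$. Left sites are those with $z_1\le-q$, and right sites those with $z_1\ge1$.

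Let $\boldsymbol\Gamma^-$ record which left sites belong to $\Gamma_0$ and which left blocks $(k,v)$ have $v\in\Gamma_k$. Define $\boldsymbol\Gamma^+$ likewise. These two collections are independent by Lemma 4. Whether a left block is active depends only on $\boldsymbol\Gamma^-$, and similarly on the right.

Take finitely supported fields $a^-$ and $a^+$, carried by left and right sites respectively. Let $E^-$ be the event that $a^-$ agrees on $\Gamma_0$ with a sum of checks of active left blocks, and define $E^+$ likewise. The event $E^\pm$ depends only on $\boldsymbol\Gamma^\pm$. We claim that

$$\{a^-+a^+\in\mathcal C(\boldsymbol\Gamma)\}=E^-\cap E^+ .\tag{13}$$

The inclusion $\supset$ is clear. Conversely, a sum of checks of active blocks that agrees with $a^-+a^+$ on $\Gamma_0$ vanishes at every point of $\Gamma_0$ whose tile meets $\mathcal L$. By Lemma 6(a), none of its blocks meets $\mathcal L$. The sum therefore splits into a left and a right part, which proves (13).

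By (12) and (13),

$$\mathbb E(-1)^{\langle a^-+a^+,X\rangle}=\mathbb P(E^-)\,\mathbb P(E^+).$$

Taking $a^+=0$ or $a^-=0$ identifies the two factors with $\mathbb E(-1)^{\langle a^-,X\rangle}$ and $\mathbb E(-1)^{\langle a^+,X\rangle}$. The characteristic function factorizes, so the restrictions of $X$ to left and right sites are independent. Since $U_x$ is a function of $X$ on $x-\{0,\dots,w-1\}^2$, the image satisfies Hypothesis 1 with range $2q$.

It remains to see that $U_0$ is not constant. A nonzero field supported at a single site $z\in\Gamma_0$ is not in $\mathcal C(\boldsymbol\Gamma)$. Otherwise it would agree on $\Gamma_0$ with a nonempty sum of checks, and Lemma 6(a) would fail for a column that meets one of its blocks and misses the tile of $z$. By (12), $X_z$ is uniform given $z\in\Gamma_0$. Hence $0<\mathbb P(U_0=L)\le w^2/(16q^2)<1$. □

### 4.4 The estimator

The estimator does not know $\boldsymbol\Gamma$. It computes successive estimates $\widehat X^0,\widehat X^1,\dots$ from the noisy image.

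*Stage 0.* Read a pixel as white if its noisy value exceeds $L/2$. Given $\mathbf U$, pixels are misread independently, with probability $\beta=\mathbb P(\epsilon_0>L/2)<1/2$. At a site $z$, read the four sides and the $m$ bars of $Q_w(z)$ by majority vote. If the four sides are white, let $\widehat X^0_z$ be the word shown by the bars. Otherwise put $\widehat X^0_z=0$.

*Stage $s\ge1$.* The *candidates* at $z$ are all the blocks of scale $s$ that have $z$ as a site, active or not. There are at most $J_sM_s^2$ of them. A *repair* is a candidate $\gamma$ together with a field $e$, supported on at most $\tau_s$ sites of $\gamma$, such that $S_\gamma(\widehat X^{s-1}+e)=0$. If a repair exists, choose one by a fixed translation-invariant rule and put $\widehat X^s_z=\widehat X^{s-1}_z+e_z$. Otherwise put $\widehat X^s_z=0$.

The value $\widehat X^s_z$ uses only noisy pixels within distance $w+M_1+\dots+M_s$ of $z$. Whether it is correct is therefore decided by $X$ and the noise within distance $M_0+\dots+M_s\le2M_s$ of $z$.

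**Lemma 8** *If $q$ is large enough in terms of $\sigma/L$, then $\mathbb P(\widehat X^s_z\ne X_z)\le M_{s+1}^{-4}$ for all $s\ge0$ and all $z$.*

*Proof (Proof of Lemma 8)* We start with stage $0$. If $X_z\ne0$, the $m+4$ segments that are read are monochrome, and the output is correct unless a vote fails. If $X_z=0$, the square $Q_w(z)$ meets at most one stamp, since corners of stamps are at distance at least $2w$. That stamp is shifted with respect to $Q_w(z)$, so one side of $Q_w(z)$ is entirely black. The output is correct unless the vote on that side fails. By Hoeffding's inequality the error probability is at most

$$(m+4)\exp\big(-2m(\tfrac12-\beta)^2\big)\le q^{-40}=M_1^{-4}\tag{14}$$

for $q$ large enough.

Now assume the bound at stage $s-1$, and consider four bad events.

- $F_1$: more than $\tau_s$ sites at distance less than $M_s$ from $z$ are wrong in $\widehat X^{s-1}$.
- $F_2$: some candidate is not rich.
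- $F_3$: no candidate $(k,v)$ has $v\in\Gamma_k$.
- $F_4$: for some rich inactive candidate $\gamma$, we have $S_\gamma(X)=S_\gamma(e)$ for a field $e$ supported on at most $2\tau_s$ sites of $\gamma$.

Suppose that none occurs. For a candidate $\gamma$, let $e^\gamma$ be the restriction of the error $\widehat X^{s-1}+X$ to the sites of $\gamma$. It has at most $\tau_s$ nonzero entries. Some candidate $\gamma$ is active, and $(\gamma,e^\gamma)$ is then a repair. Conversely, any repair $(\gamma,e)$ satisfies $S_\gamma(X)=S_\gamma(e+e^\gamma)$. Since $F_2$ and $F_4$ do not occur, $\gamma$ is active. Thus $S_\gamma(e+e^\gamma)=0$, and $e=e^\gamma$ by Lemma 5(b). Every repair therefore gives $\widehat X^s_z=X_z$.

To bound $\mathbb P(F_1)$, split the at most $4M_s^2$ sites concerned into residue classes modulo $6M_{s-1}$ in each coordinate. Within a class, the errors are decided by squares of radius $2M_{s-1}$ arranged in a grid, at mutual distance larger than $q$. By Lemma 7 these errors are mutually independent. On $F_1$, one of the $36M_{s-1}^2$ classes contains at least $25$ errors. The induction hypothesis gives

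$$\mathbb P(F_1)\le36M_{s-1}^2\big(4M_s^2\cdot M_s^{-4}\big)^{25}\le M_s^{-41}.$$

By (10), $\mathbb P(F_2)\le2J_sM_s^3e^{-\kappa_s/4}$.

Each layer of scale $s$ has $(M_s-q+1)^2\ge M_s^2/4$ candidates, and they overlap pairwise. The corresponding events $v\in\Gamma_k$ are thus disjoint, and one of them occurs with probability at least $1/64$. The layers are independent, so $\mathbb P(F_3)\le(63/64)^{J_s}$.

Finally, condition on $\boldsymbol\Gamma$ and let $\gamma$ be rich and inactive. By Lemma 6(b), no check of $\gamma$ belongs to $\mathcal C(\boldsymbol\Gamma)$. By (12), $S_\gamma(X)$ is then uniform in $\mathbb F_2^{\ell_s}$. The count (11) yields $\mathbb P(F_4)\le J_sM_s^22^{-\ell_s/2}$.

The last three bounds decay at least exponentially in $M_{s-1}$, whereas $M_s=M_{s-1}^{10}$. For $q$ large, each is at most $M_s^{-41}$, for all $s$. The error probability at stage $s$ is therefore at most $4M_s^{-41}\le M_s^{-40}=M_{s+1}^{-4}$. □

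*Proof (Proof of Theorem 2)* The image is given by Lemma 7, with $D=2q$. Put $\widehat U^s_x=L$ if $x$ is a white pixel of the stamp of some nonzero $\widehat X^s_z$, drawn on $Q_w(z)$, and $\widehat U^s_x=0$ otherwise. This value uses only noisy pixels within distance $2M_s$ of $x$. By Lemma 8 it is wrong with probability at most $w^2M_{s+1}^{-4}$. By the Borel–Cantelli lemma, almost surely $\widehat U^s_x=U_x$ for all large $s$. This proves exact recovery on $\mathbb Z^2$.

Now let $x\in\Omega$. If $\delta(x)\le D$, put $\widehat u_x=0$; the first bound in (3) is then trivial. Otherwise choose $s$ with $2M_s<\delta(x)\le2M_{s+1}$ and put $\widehat u_x=\widehat U^s_x$. This uses only pixels of $\Omega$, and

$$\mathbb P(\widehat u_x\ne u_x)\le16w^2\delta(x)^{-4}\le\big(D/\delta(x)\big)^4 .$$

Each value of $\delta$ is taken by at most $4n$ pixels. The expected number of wrong pixels is thus at most $4n(D+D/3)\le6Dn$, which gives the second bound in (3). □

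### 4.5 A specific case: patches that do not touch

For $D=0$, Hypothesis 1 makes all pixels independent, and Proposition 1 applies. At low noise the next value of $D$ already allows the optimal rate.

**Proposition 3** *There are $\sigma_1>0$ and an image with pixels uniform on $\{0,\dots,255\}$, satisfying Hypothesis 1 with range $1$, such that $\mathrm{MMSE}_N=O(N^{-1/2})$ for every $\sigma\le\sigma_1$.*

*Proof (Proof of Proposition 3)* Keep $M_s,J_s,\ell_s,\tau_s$ as in (9). Let tiles be single pixels, and take $\Gamma_0=\mathbb Z^2$, $m=8$ and $\kappa_s=M_s$, so that every block is rich. Let $U_z$ be the integer with binary digits $X_z$.

In Lemma 5(a) there is now only one way to choose $\kappa_s$ sites in a lane, so the failure probability is at most $(4\cdot2^{-8})^{\kappa_s}<1/2$. Lemmas 5(b) and 6 are unchanged. In Lemma 7 the left and right sites are separated by a single column, which gives range $1$, and each $X_z$ is uniform.

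At stage $0$, round to the nearest gray level. The error probability is at most $M_0^{-40}$ when $\sigma$ is small enough. The induction in Lemma 8 is unchanged, with $F_2$ empty. Choosing the stage from $\delta(x)$ as before gives an error probability at most $(2M_0/\delta(x))^4$ at each pixel, and we sum over $\Omega$. □

## 5 Conclusion

This paper addressed the following question:

> If distant parts of an image are independent, how small can the denoising error become without an oracle?

For stationary, non-constant, quantized images, the answer depends on the shapes for which independence is assumed. For arbitrary sets there is a floor. For axis-parallel rectangles the best possible rate is exactly $N^{-1/2}$, provided the range is large enough for the noise level. A vanishing error is therefore not evidence of dependence between any two distant patches. The redundancy may be visible only when a region is compared with everything around it.

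Our example marks the limit of what can be proved from patch independence, and is not a model of natural images. Its constants are very large, and its estimator performs an exhaustive search. Knowledge of the law is used to obtain the rate. Since each stage is a sliding-window rule applied to thresholded pixels, any universal denoiser that asymptotically matches all such rules, as proposed in [12], also has vanishing error on the image of Theorem 2.

Two questions remain open. Proposition 2 shows that $D>\sigma/L-1$ is necessary, while (14) gives $D$ of order $(\sigma/L)^2\log(\sigma/L)$ for large $\sigma/L$; we do not know the optimal order. Also, Lemma 6 treats only horizontal and vertical lines. We do not know whether independence of all distant *convex* regions forces a floor.

## A Shearer's process

*Proof (Proof of Lemma 4)* Put $p=1/(16M^2)$, and call $F$ *free* if its squares are pairwise disjoint. Let $\mathcal N(F)$ be the set of points at distance less than $M$ from $F$. For finite $A$, define $Z(A)=\sum_{F\subset A,\ F\text{ free}}(-p)^{|F|}$. For $v\in A$,

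$$Z(A)=Z(A\setminus\{v\})-p\,Z(A\setminus\mathcal N(v)).$$

We show by induction on $|A|$ that $Z(A)\ge(1-2p)Z(A\setminus\{v\})>0$. The set $\mathcal N(v)$ has fewer than $4M^2$ points. Removing them one at a time gives

$$Z(A\setminus\{v\})\ge(1-2p)^{4M^2}Z(A\setminus\mathcal N(v))\ge\tfrac12Z(A\setminus\mathcal N(v)),$$

and the claim follows from the recursion.

Give a free set $F\subset A$ the mass $p^{|F|}Z(A\setminus\mathcal N(F))>0$, and give other subsets of $A$ mass zero. By inclusion–exclusion, this is a probability law with the required inclusion probabilities. Inclusion probabilities determine a law, so these laws are consistent and translation invariant. Kolmogorov's theorem provides $\Gamma$. For $A$ and $A'$ as in the statement, the inclusion probabilities factorize, which proves independence. □

## B The global filter built on the estimator

*Proof (Proof of Corollary 1)* Both lower bounds follow from Theorem 1. For the upper bounds, let $d$ be the number of pixels in a patch. We have $W=EKE$, where $K$ is the Gaussian kernel matrix of the patches of $\widehat{\mathbf u}$ and $E$ is a positive diagonal matrix. The rows of $W$ sum to one, so $E_{xx}=1/\sum_yK_{xy}E_{yy}$ depends only on the patch at $x$.

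The Gaussian kernel is strictly positive definite. The range of $W$ therefore consists of the vectors whose value at $x$ depends only on that patch. It has dimension at most $2^d$ and contains $\widehat{\mathbf u}$, and $\Pi$ is the orthogonal projector onto it. Treating nonzero and zero eigenvalues separately in (2), we get

$$N\,\mathrm{MSE}^\star(V)\le2^d\sigma^2+\|\mathbf u-\widehat{\mathbf u}\|^2,\qquad \|\Pi\widetilde{\mathbf u}-\mathbf u\|^2\le\|\mathbf u-\widehat{\mathbf u}\|^2+\|\Pi\epsilon\|^2 .$$

By (3), it remains to show that $\mathbb E\|\Pi\epsilon\|^2=O(n)$. This needs an argument because $\Pi$ depends on $\epsilon$.

Let $\mathcal Z$ be the set of pixels whose patches in $\mathbf u$ and $\widehat{\mathbf u}$ differ, and put $Y=\sum_{x\in\mathcal Z}\epsilon_x^2$. By (3), $\mathbb P(x\in\mathcal Z)=O(\delta(x)^{-4})$. Hence $\mathbb E|\mathcal Z|=O(n)$ and, by the Cauchy–Schwarz inequality,

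$$\mathbb EY\le\sqrt3\,\sigma^2\sum_x\mathbb P(x\in\mathcal Z)^{1/2}=O(n).$$

For each of the $2^d$ binary patterns, let $C$ and $\widehat C$ be the sets of pixels where it occurs in $\mathbf u$ and in $\widehat{\mathbf u}$. They differ only inside $\mathcal Z$. The pattern contributes $T=(\sum_{\widehat C}\epsilon_x)^2/|\widehat C|$ to $\|\Pi\epsilon\|^2$, with the convention $0/0=0$.

If $|C|>2|\mathcal Z|$, then $|\widehat C|\ge|C|/2\ge|\mathcal Z|$, and

$$T\le\frac4{|C|}\Big(\sum_C\epsilon_x\Big)^2+2Y .$$

If $|C|\le2|\mathcal Z|$, then

$$T\le Y+\sum_C\epsilon_x^2\le Y+4\sigma^2|\mathcal Z|+\Big(\sum_C\epsilon_x^2-2\sigma^2|C|\Big)_+ .$$

The set $C$ is independent of the noise. The first term of the first bound thus has expectation at most $4\sigma^2$. The last term of the second has expectation at most $\sigma^2/2$, by the inequality $(y-t)_+\le y^2/(4t)$ with $y=\sum_C(\epsilon_x^2-\sigma^2)$ and $t=\sigma^2|C|$. Hence $\mathbb ET=O(n)$, and we sum over the patterns. □
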